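\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Fuk--Nagaev inequalities and ruin asymptotics\\ when the truncation level follows the walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ruin probability of an insurer whose losses, which have a negative mean and a finite moment of some order above one, are truncated at a level that depends on the current capital. We prove an explicit Fuk--Nagaev inequality, with an optimal constant in the exponent, for Lipschitz truncation levels that stay above an explicit threshold. For Pareto-type losses and a level that is affine in the capital, with slope in $(0,1)$, we find the exact asymptotics. The decay is of log-normal type, with a periodic factor that is non-constant when the intercept is large. In this setting, ruin from capital $x$ uses of order $\log\log x$ more large losses than necessary.
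\end{abstract}

\section{Introduction and main results}

Consider i.i.d.\ real random variables $X,X_1,X_2,\dots$ with distribution function $F$ and tail $\bar F=1-F$. We assume throughout that $\mu=\expec[X]<0$ and that $\mu_\beta=\expec[|X|^\beta]<\infty$ for some $\beta>1$. Given a function $r:[0,\infty)\to(0,\infty)$ and $x\ge0$, run the recursion
\begin{equation}\label{model}
U_0=x,\qquad U_{n+1}=U_n-\min\{X_{n+1},r(U_n)\}
\end{equation}
until $\tau=\inf\{n:U_n<0\}$, and put $P(x)=\prob(\tau<\infty)$. We think of $U_n$ as the capital of an insurer, of $X_n$ as a loss net of premiums, and of $r$ as the retention level of a re-insurance treaty.

If $r\equiv y$, then $P(x)=\prob(M(y)>x)$, where $M(y)$ is the supremum of the random walk with steps $\min\{X_i,y\}$. Janssen and Zwart \cite{JZ} proved that, for $y$ above an explicit threshold,
\begin{equation}\label{jz}
\prob(M(y)>x)\le y^{-(\beta-1)x/y},\qquad x>0.
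\end{equation}
This is an infinite-horizon counterpart of the inequalities in \cite{FN,Nagaev}; see also \cite{AP,KW}. They applied it to a treaty that cedes all claims above $ax$, a fixed fraction of the \emph{initial} capital. If the claims are regularly varying with index $\alpha$ and $1/a$ is not an integer, ruin is then caused by $\lceil1/a\rceil$ large claims, and its probability is regularly varying with index $-(\alpha-1)\lceil1/a\rceil$.

An insurer who has lost most of its capital is unlikely to keep the old retention. We therefore ask what happens if the fraction $a$ refers to the \emph{current} capital. Each large loss then lowers the cap on the next one, and the number of losses needed for ruin grows with $x$. In contrast, the results on truncated heavy tails in \cite{KM,RBZ,WR} concern a bounded number of large jumps. Capital-dependent retentions have been studied as controls \cite{HV}, and ruin asymptotics are available for capital-dependent premiums \cite{DGKW}. We are not aware of earlier asymptotics for \eqref{model} with heavy tails and a growing retention.

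For $a\in(0,1)$, write
\[
h=-\log(1-a).
\]
We begin with a bound that needs only the moment assumption.

\begin{theorem}\label{thm1}
Let $a\in(0,1)$. There is a $y_\beta<\infty$ such that, for every function $r\ge y_\beta$ with $|r(u)-r(v)|\le a|u-v|$ for all $u,v$,
\begin{equation}\label{bound}
P(x)\le\exp\left\{-(\beta-1)\frac ah\int_0^x\frac{\log r(u)}{r(u)}\,du\right\},\qquad x\ge0.
\end{equation}
\end{theorem}

The threshold $y_\beta$ is specified in \eqref{ybeta}. Taking $r$ constant and letting $a\downarrow0$ gives back \eqref{jz}. For $r(u)=y+au$ with $y\ge y_\beta$, the bound reads
\begin{equation}\label{affine}
P(x)\le\exp\left\{-\frac{\beta-1}{2h}\left(\log^2(y+ax)-\log^2y\right)\right\}.
\end{equation}
So the ruin probability decays faster than any power, although the initial retention is still of order $x$.

Our main result gives the exact behavior for this affine retention. We call $X$ \emph{Pareto-type} if there are $\alpha>1$, $c>0$ and a non-increasing function $\varepsilon$ such that
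\begin{equation}\label{pareto}
\left|\frac{\bar F(u)}{cu^{-\alpha}}-1\right|\le\varepsilon(u),\quad u\ge1,\qquad\int_1^\infty\frac{\varepsilon(u)}u\,du<\infty.
\end{equation}
Shifted Pareto, Burr, Fr\'echet and Student distributions with finite mean are examples. Define the constants
\begin{equation}\label{constants}
m=\alpha-1,\qquad H=mh,\qquad p=\frac{\alpha(1-a)}a,\qquad\kappa=\frac c{m|\mu|\,a^\alpha(1-a)^p},
\end{equation}
and, for $x>1$,
\begin{equation}\label{nu}
N=N(x)=\frac{\log x}h,\qquad\nu=\nu(x)=N+\frac1H\log\frac N\kappa.
\end{equation}

\begin{theorem}\label{thm2}
Assume \eqref{pareto}, and let $r(u)=y+au$ with $y>0$ and $a\in(0,1)$. There is a continuous, strictly positive function $\Theta=\Theta_y$ of period $1$ such that, as $x\to\infty$,
\begin{equation}\label{exact}
P(x)\sim\frac{\Theta(\nu)}{\sqrt{2\pi N}}\;x^{1/h-p}\exp\left\{-\frac H2\,\nu(\nu+1)\right\}.
\end{equation}
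Moreover, with $\zeta=H/(1-e^{-H})$,
\begin{equation}\label{amplitude}
\lim_{y\to\infty}\frac{\log(\max\Theta_y/\min\Theta_y)}{\log y}=\frac{\zeta-1-\log\zeta}h>0.
\end{equation}
In particular, $\Theta_y$ is not constant if $y$ is large enough.
\end{theorem}

The function $\Theta$ is given as a limit in \eqref{theta}. To leading order, \eqref{exact} says that
\begin{equation}\label{logasym}
\log P(x)\sim-\frac{\alpha-1}{2h}\log^2x.
\end{equation}
Since $\alpha$ can be arbitrarily close to $\beta$, no larger constant can replace $(\beta-1)a/h$ in Theorem \ref{thm1}.

Expressions like \eqref{exact} are familiar from differential equations with a rescaled argument, studied by de Bruijn \cite{dB} and by Kato and McLeod \cite{KMcL}. Such equations also describe exit problems for processes with exactly proportional jumps \cite{Gaver,HKPS}. The closest probabilistic result that we know is due to Litvak and van Zwet \cite[Theorem 5.2]{LZ}. Using the exponential tilting theorem of Davis and Resnick \cite{DR}, they found asymptotics of this shape for the left tail of a weighted series of independent exponential variables.

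Our problem has no such series representation. If one keeps only the drift and the losses that reach the retention, one arrives at the heuristic equation $|\mu|P'(x)=-\bar F(ax)P((1-a)x)$. It suggests \eqref{exact} with $p$ replaced by $0$, also in $\kappa$, and that expression is too small by a factor of order $(\log x)^{p/m}$. The reason is that errors accumulate over about $N$ large losses. We keep the idea of exponential tilting, apply it to the dual recursion of \eqref{model} in the sense of \cite{Siegmund,AS}, and add a power weight with exponent $p$. This weight cancels the first-order error, and what remains is summable.

As an application, we count the large losses on the way to ruin. Under the assumptions of Theorem \ref{thm2}, $N+O(1)$ losses of maximal size would suffice. We show that, given ruin, about $H^{-1}\log\log x$ additional ones occur. Thus ruin does not follow the fewest-big-jumps pattern found in \cite{JZ,KM,RBZ}.

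Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec2} and \ref{sec3}. Section \ref{sec4} contains the application. The error estimate behind Theorem \ref{thm2} is proved in the appendix.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

Put $\delta=\min\{2,\beta\}$, $\mu_\delta=\expec[|X|^\delta]$ and $\theta=(\beta-1)a/h$. Set $r(u)=r(0)$ for $u<0$, and suppose that $\log r\ge\max\{1+h,2\beta h/(\beta-1)\}$. The function
\[
V(u)=\exp\left\{-\theta\int_0^u\frac{\log r(v)}{r(v)}\,dv\right\}
\]
is decreasing, and $V\ge1$ on $(-\infty,0)$. It suffices to prove that
\begin{equation}\label{super}
\expec[V(u-\min\{X,r(u)\})]\le V(u),\qquad u\ge0.
\end{equation}
Indeed, $V(U_{n\wedge\tau})$ is then a non-negative supermartingale, so that $P(x)\le V(x)$.

Fix $u\ge0$, and write $y=r(u)$, $k=(\beta-1)(\log y)/h$ and $s=ak/y=\theta(\log y)/y$. Note that $k\ge2\beta$ and $(1-a)y\ge e$. For $0\le v\le y$ we have $r(u-v)\ge y-av\ge e$. Since $(\log t)/t$ decreases on $[e,\infty)$,
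\[
\frac{\log r(u-v)}{r(u-v)}\le\frac{\log(y-av)}{y-av}\le\frac{\log y}{y-av}.
\]
For $v<0$ we have $e\le r(u-v)\le y-av$, and both inequalities are reversed. Integrating from $0$ to $z$ gives
\begin{equation}\label{chi}
\frac{V(u-z)}{V(u)}\le\chi(z):=\left(1-\frac{az}y\right)^{-k},\qquad z\le y.
\end{equation}
We have $\chi'(0)=s$, $\chi(y)=y^{\beta-1}$ and $\frac12\chi''(z)\le s^2(1-az/y)^{-k-2}$. We bound $\chi(z)-1-sz$ on the three ranges that are used for the exponential function in \cite{Nagaev,JZ}.

If $z\le0$, then $\chi(z)-1-sz\le\min\{s|z|,s^2z^2\}\le|sz|^\delta$.

If $0\le z\le\min\{y,\beta/s\}$, then $az/y\le\beta/k\le\frac12$. Since $(1-t)^{-1}\le4^t$ on $[0,\frac12]$, we get
\[
\chi(z)-1-sz\le4^{\beta+1}(sz)^2\le4^{\beta+1}\beta^{2-\delta}(sz)^\delta\le2^{2\beta+3}(sz)^\delta.
\]

If $\beta/s\le z\le y$, then $(\log\chi)'(z)\ge s\ge\beta/z$. So $\chi(z)/z^\beta$ is non-decreasing on this range, and $\chi(z)\le\chi(y)(z/y)^\beta=z^\beta/y$.

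With $K=2^{2\beta+3}\mu_\delta$, these bounds yield
\begin{equation}\label{echi}
\expec[\chi(\min\{X,y\})]\le1+s\mu+Ks^\delta+\frac{\mu_\beta}y=1+\frac1y\left(\mu\theta\log y+Kys^\delta+\mu_\beta\right).
\end{equation}
Finally, $ys^\delta=\theta^\delta(\log y)^\delta y^{1-\delta}$ is largest at $\log y=\delta/(\delta-1)$. Hence \eqref{echi} is at most $1$, and \eqref{super} holds, if $r\ge y_\beta$ with
\begin{equation}\label{ybeta}
\log y_\beta=\max\left\{1+h,\ \frac{2\beta h}{\beta-1},\ \frac1{\theta|\mu|}\left(\mu_\beta+K\left(\frac{\theta\delta}{(\delta-1)e}\right)^\delta\right)\right\}.
\end{equation}
This proves Theorem \ref{thm1}.

\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item As $a\downarrow0$, we have $a/h\to1$ and $y_\beta$ has a finite limit. This justifies the passage to \eqref{jz}, with a threshold different from the one in \cite{JZ}.
\item Since $V$ is decreasing, \eqref{bound} holds for every treaty under which the retained loss is at most $\min\{X_{n+1},r(U_n)\}$. This includes treaties that cede large claims in full.
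\end{enumerate}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

Put $\rho=1-a=e^{-h}$, $b=a/\rho$ and $\ell=y/a$. The process $W_n=U_n+\ell$ satisfies
\begin{equation}\label{W}
W_{n+1}=\max\{W_n-X_{n+1},\rho W_n\},
\end{equation}
and $\tau$ is the first time it is below $\ell$. Let $\psi(w)=P(w-\ell)$ for $w\ge\ell$, and $\psi(w)=1$ for $w<\ell$. In this section and in the appendix, $C$ denotes finite constants that do not depend on $y$.

\medskip\noindent\emph{The dual recursion.}
Let $Z_0=\ell$ and $Z_{n+1}=\max\{\ell,Z_n+\min\{X_{n+1},bZ_n\}\}$. The inequality $z>\max\{w-X,\rho w\}$ is equivalent to $z+\min\{X,bz\}>w$. Induction on $n$ therefore gives $\prob(Z_n>w)=\prob(\tau\le n\mid W_0=w)$. As an increasing limit of these tails, $\psi$ is non-increasing and right-continuous.

Ruin requires a passage below $\ell'=\max\{\ell,y_\beta/a\}$. Hence \eqref{affine} shows that
\begin{equation}\label{apriori}
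\psi(\ell'e^v)\le\exp\{-(\beta-1)v^2/(2h)\},\qquad v\ge0.
\end{equation}
So $Z_n$ converges in distribution to a random variable $Z\ge\ell$, all of whose moments are finite. Taking $Z$ independent of $X$, we have
\begin{equation}\label{dual}
\psi(w)=\prob(Z>w),\qquad Z\stackrel d=\max\{\ell,Z'\},\qquad Z'=Z+\min\{X,bZ\}.
\end{equation}

\medskip\noindent\emph{A recursion for transforms of $Z$.}
For real $s$ and $z>0$, define
\[
t_s(z)=\kappa e^{Hs}z^{-m},\qquad g_s(z)=z^pe^{-t_s(z)},\qquad g_s^f(z)=g_s(z)f(t_s(z)),
\]
and let $g_s$ and $g_s^f$ vanish for $z\le0$. Here $f$ belongs to the class $\mathcal F$ of continuously differentiable functions $(0,\infty)\to\mathbb C$ with $|f|\le1$ and $|f'|\le1$. The function $g_s$ is non-decreasing, $g_s\le g_{s-1}$, and
\begin{equation}\label{shift}
t_s(z/\rho)=t_{s-1}(z),\qquad g_s(z/\rho)=\rho^{-p}g_{s-1}(z).
\end{equation}
Let $Af(t)=\int_0^\infty e^{-v}f(t+v)\,dv$, and
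\begin{equation}\label{G}
\mathcal Gg(z)=\expec\left[\int_z^{z+\min\{X,bz\}}g(v)\,dv\right]=\int_0^{bz}g(z+u)\bar F(u)\,du-\int_0^\infty g(z-u)F(-u)\,du.
\end{equation}
The following estimate is proved in the appendix.

\begin{lemma}\label{lem}
There are $s_0<\infty$ and a non-increasing integrable function $\omega(s)\ge s^{-2}$ on $[s_0,\infty)$, both independent of $y$, such that
\begin{equation}\label{key}
\left|\frac{\mathcal Gg_s^f(z)}{|\mu|}+g_s^f(z)-e^{-Hs}g_{s-1}^{Af}(z)\right|\le\omega(s)\left(g_s(z)+e^{-Hs}g_{s-1}(z)\right)
\end{equation}
for all $s\ge s_0$, $f\in\mathcal F$ and $z>0$ with $t_s(z)\le s^3$.
\end{lemma}

We want to take expectations in \eqref{key} at $z=Z$, so we first deal with the event $\{t_s(Z)>s^3\}$. By \eqref{shift}, the left-hand side of \eqref{key} is at most $Cg_{s-1}(z)$ for all $z>0$. On this event, for large $s$, we have $Z\le e^{hs}$, and therefore $\bar F(bZ)\ge C^{-1}e^{-\alpha hs}$. On the same event, $g_{s-1}(Z)\le e^{-c_1s^3}g_{s-2}(Z)$ with $c_1=e^{-H}-e^{-2H}$. By \eqref{dual} and \eqref{shift},
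\[
\expec[g_{s-1}(Z)]\ge\expec[g_{s-1}(Z/\rho);X>bZ]=\rho^{-p}\,\expec[\bar F(bZ)g_{s-2}(Z)].
\]
Consequently, for $s$ above a threshold that does not depend on $y$,
\begin{equation}\label{far}
\expec[g_{s-1}(Z);t_s(Z)>s^3]\le Ce^{\alpha hs-c_1s^3}\,\expec[g_{s-1}(Z)]\le s^{-2}e^{-Hs}\,\expec[g_{s-1}(Z)].
\end{equation}

Next, apply \eqref{dual} to a primitive of $g_s^f$, which grows at most polynomially. This gives
\begin{equation}\label{boundary}
-\expec[\mathcal Gg_s^f(Z)]=\expec\left[\int_{\min\{Z',\ell\}}^\ell g_s^f(v)\,dv\right].
\end{equation}
The right-hand side has modulus at most $g_s(\ell)\,\expec[|X|]$, and it is non-negative if $f\equiv1$. Define
\[
\Lambda_s[f]=e^{Hs(s+1)/2}\,\expec[g_s^f(Z)],\qquad\Lambda_s=\Lambda_s[1],\qquad B_s=e^{Hs(s+1)/2}g_s(\ell).
\]
Then $\Lambda_s$ is continuous in $s$, and $\Lambda_s\ge B_s>0$. Combine \eqref{key}, \eqref{far} and \eqref{boundary}. After multiplying $\omega$ by a constant and increasing $s_0$ so that $\omega\le\frac12$, we obtain
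\begin{equation}\label{rec}
\big|\Lambda_s[f]-\Lambda_{s-1}[Af]-R_s[f]\big|\le\omega(s)(\Lambda_s+\Lambda_{s-1}),\qquad s\ge s_0,\ f\in\mathcal F,
\end{equation}
where $|R_s[f]|\le CB_s$ and $R_s[1]\ge0$. In particular,
\begin{equation}\label{rec1}
\frac{1-\omega(s)}{1+\omega(s)}\,\Lambda_{s-1}\le\Lambda_s\le\frac{1+\omega(s)}{1-\omega(s)}\,\Lambda_{s-1}+CB_s.
\end{equation}

Now fix $y$. The sums $\sum_j\omega(s+j)$ are bounded for $s\ge s_0$, and $B_s$ decays doubly exponentially in $s$. Iterating \eqref{rec1} shows that $\Lambda_s$ is bounded away from $0$ and $\infty$ on $[s_0,\infty)$. It then shows that $\Lambda_s/\Lambda_{s-1}=1+O(\omega(s))$. Hence the limit over integers $j$,
\begin{equation}\label{theta}
\Theta(s)=\lim_{j\to\infty}\Lambda_{s+j},
\end{equation}
exists uniformly in $s\ge s_0$. It is continuous, strictly positive and of period $1$, and $\Lambda_s\sim\Theta(s)$ as $s\to\infty$. The same iteration gives, uniformly in $y$,
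\begin{equation}\label{thetabounds}
C^{-1}B_s\le\Theta(s)\le C\Big(\Lambda_s+\sum_{j\ge1}B_{s+j}\Big),\qquad s\ge s_0.
\end{equation}

\medskip\noindent\emph{A local limit theorem.}
Keep $y$ fixed. Let $T_s$ have the law of $t_s(Z)$ under the probability measure with density proportional to $g_s(Z)$, so that $\expec[f(T_s)]=\Lambda_s[f]/\Lambda_s$. Let $\varphi_s$ be its characteristic function, and fix $\Xi\ge1$. For $|\xi|\le\Xi$, the function $f(t)=e^{i\xi t}/\Xi$ lies in $\mathcal F$, and $Af=f/(1-i\xi)$. So \eqref{rec} gives
\[
\varphi_s(\xi)=\frac{\varphi_{s-1}(\xi)}{1-i\xi}+O(\omega(s)),
\]
uniformly in $|\xi|\le\Xi$. Iterate this $k=\lfloor s-(\log s)/(4H)\rfloor$ times. Since $0\le T_{s-k}\le t_{s-k}(\ell)=O(s^{1/4})$, we have $\varphi_{s-k}(\xi)=1+O(s^{1/4}|\xi|)$. Thus
\[
\varphi_s(\xi)-(1-i\xi)^{-k}=O\Big(s^{1/4}|\xi|(1+\xi^2)^{-k/2}+\sum_{j=0}^{k-1}\omega(s-j)(1+\xi^2)^{-j/2}\Big).
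\]
The integral of $(1+\xi^2)^{-j/2}$ over $[-\Xi,\Xi]$ is $O((j+1)^{-1/2})$. Splitting the sum at $j=s/2$, we find
\begin{equation}\label{L1}
\sqrt s\int_{-\Xi}^\Xi\big|\varphi_s(\xi)-(1-i\xi)^{-k}\big|\,d\xi=O\Big(s^{-1/4}+s\,\omega(s/2)+\int_{s-k}^\infty\omega(v)\,dv\Big).
\end{equation}
This tends to $0$, because $\omega$ is non-increasing and integrable.

We now use the standard Fourier argument for local limit theorems; see \cite[Chapter 10]{Breiman}. Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. Let $Q$ be a continuous integrable function whose Fourier transform has compact support. Fourier inversion and \eqref{L1} give
\[
\sup_t\sqrt s\,\big|\expec[Q(T_s-t)]-\expec[Q(\Gamma_k-t)]\big|\to0.
\]
By Stirling's formula, the density of $\Gamma_k$ is $O(s^{-1/2})$ everywhere, and it is asymptotic to $(2\pi s)^{-1/2}$ at points $s+o(\sqrt s)$. The choice $Q(v)=Q_0(v)=(\sin v/v)^2$ shows that
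\begin{equation}\label{conc}
\sup_t\prob(t\le T_s\le t+1)=O(s^{-1/2}).
\end{equation}
If $t=s+o(\sqrt s)$, we also get $\sqrt{2\pi s}\,\expec[Q(T_s-t)]\to\int Q$. Apply this to $Q(v)=e^{i\xi v}Q_0(v/L)$, for all real $\xi$ and all $L>0$, and use L\'evy's continuity theorem. It follows that
\begin{equation}\label{llt}
\sqrt{2\pi s}\;\prob(T_s-t\in dv)\to dv\quad\text{vaguely, whenever }t=s+o(\sqrt s).
\end{equation}

\medskip\noindent\emph{Proof of \eqref{exact}.}
For any $s$, with $t=t_s(w)$, undoing the change of measure gives
\[
\psi(w)=\prob(Z>w)=e^{-Hs(s+1)/2}\Lambda_s\,w^{-p}e^t\;\expec\left[(T_s/t)^{p/m}e^{T_s-t};\,T_s<t\right].
\]
Choose $s=\nu(w)$. By \eqref{nu}, we then have $t=N(w)=s+O(\log s)$ and $e^t=w^{1/h}$. Multiply the expectation by $\sqrt{2\pi s}$. By \eqref{llt}, the part with $T_s\ge t-L$ tends to $1-e^{-L}$. By \eqref{conc}, the rest is $O(e^{-L})$. Letting $L\to\infty$, we conclude that
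\begin{equation}\label{psi}
\psi(w)\sim\Theta(\nu(w))\Psi(w),\qquad\Psi(w)=\frac{w^{1/h-p}}{\sqrt{2\pi N(w)}}\,e^{-H\nu(w)(\nu(w)+1)/2}.
\end{equation}
Since $P(x)=\psi(x+\ell)$ and $\nu(x+\ell)=\nu(x)+O(1/x)$, this proves \eqref{exact}.

\medskip\noindent\emph{Proof of \eqref{amplitude}.}
Now let $y\to\infty$. Define the real number $n$ by $t_n(\ell)=1$, so that $n\sim(\log y)/h$. By \eqref{apriori}, $\expec[Z^p]\le C\ell^p$ for $y\ge y_\beta$. Hence $\Lambda_s\le CB_s$ for $s\in[n,n+1)$. By \eqref{thetabounds} and periodicity, for large $y$ and every $s$,
\begin{equation}\label{sandwich}
C^{-1}\max_jB_{s+j}\le\Theta(s)\le C\sum_jB_{s+j},
\end{equation}
where $j$ runs through the integers with $s+j\ge n$.

Put $s^*=n+H^{-1}\log n$ and $\Phi(v)=e^v-1-v$. Since $t_{s^*+u}(\ell)=ne^{Hu}$,
\[
\log(B_{s^*+u}/B_{s^*})=-n\Phi(Hu)+u\log n+\tfrac12Hu(u+1).
\]
Only values with $Hu\ge-\log n$ occur in \eqref{sandwich}. There are $O(\log n)$ terms with $|Hu|\le\log n$, and for these the right-hand side is $-n\Phi(Hu)+O(\log^2n)$. For $Hu>\log n$ and large $n$ it is at most $-ne^{Hu}/2$, so those terms are negligible. Therefore, uniformly in $u\in[0,1]$,
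\[
\log\big(\Theta(s^*+u)/B_{s^*}\big)=-n\min\{\Phi(Hu),\Phi(H(u-1))\}+O(\log^2n).
\]
The minimum vanishes at $u=0$. It is largest when its two entries agree, that is, when $e^{Hu}=\zeta$, and then it equals $\zeta-1-\log\zeta$. This gives \eqref{amplitude} and completes the proof of Theorem \ref{thm2}.

\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item Relation \eqref{logasym} holds whenever $\log\bar F(u)/\log u\to-\alpha<-1$, and so for all regularly varying tails with $\alpha>1$. To see this, take $1<\alpha_1<\alpha<\alpha_2$ and a large $u_0$. The tail $\max\{\bar F(u),\max\{u,u_0\}^{-\alpha_1}\}$ lies above $\bar F$. The tail that equals $\bar F(u)$ for $u<u_0$ and $u^{-\alpha_2}$ for $u\ge u_0$ lies below $\bar F$. Both are Pareto-type with a negative mean, and \eqref{W} is monotone in $W_n$ and in $X_{n+1}$. Apply Theorem \ref{thm2} to both and let $\alpha_1,\alpha_2\to\alpha$.
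\item We have no closed form for $\Theta$, and we do not know whether it can be constant for some small $y$.
\end{enumerate}

\section{Application to the number of large losses}\label{sec4}

Call a loss large if it exceeds half of the retention in force, and let
\[
J=\#\{1\le n\le\tau:X_n>r(U_{n-1})/2\}.
\]
If $r(u)=y+au$, then by \eqref{W} a run of $\lfloor h^{-1}\log(1+ax/y)\rfloor+1=N(x)+O(1)$ losses of maximal size causes ruin.

\begin{proposition}\label{prop}
Under the assumptions of Theorem \ref{thm2}, conditionally on $\tau<\infty$,
\[
\frac{J-N(x)}{\log\log x}\to\frac1H\qquad\text{in probability, as }x\to\infty.
\]
\end{proposition}

Informally, when $j$ large losses are still to come, the conditioned capital recovers by a fraction of about $1/(mj)$ before the next one. These recoveries add up to a harmonic sum, which extra losses must undo.

For the proof, note that given ruin, $W_n$ is a Markov chain up to time $\tau$. Its one-step expectations are $\hat\expec_w[Y]=\expec[Y\psi(w')]/\psi(w)$, where $w'=w-\min\{X,aw\}$. We first let $w\to\infty$, and write $N=N(w)$.

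In \eqref{psi} we have $-w\Psi'(w)/\Psi(w)\sim mN$, while $\Theta$ is positive, continuous and periodic. Hence $\psi(w')/\psi(w)\to1$ uniformly for $|w'-w|\le\sqrt w$. For the same reason, uniformly in $\rho w\le w'\le w$,
\begin{equation}\label{ratios}
\frac{\psi(w')}{\psi(w)}=O\big((w/w')^{2mN}\big),\qquad\frac{\psi(w')}{\psi(\rho w)}=O\big((\rho w/w')^{mN/2}\big).
\end{equation}
Furthermore, $\nu(\rho w)=\nu(w)-1-(1+o(1))/(HN)$. Inserting this in \eqref{psi} gives $\psi(\rho w)/\psi(w)\sim\rho^{-p}e^{H\nu(w)}=\rho^{-p}Nw^m/\kappa$. By \eqref{constants},
\begin{equation}\label{rate}
\bar F(aw)\frac{\psi(\rho w)}{\psi(w)}\sim\frac{m|\mu|N}w.
\end{equation}

Let $\mathcal E=\{X>aw/2\}$ and $D=\log(w'/w)+hI(\mathcal E)$, where $I(\cdot)$ denotes an indicator. We claim that
\begin{equation}\label{moments}
\hat\prob_w(\mathcal E)\sim\frac{m|\mu|N}w,\qquad\hat\expec_w[D]\sim\frac{|\mu|}w,\qquad\hat\expec_w[|D|]=O(1/w),\qquad\hat\expec_w[D^2]=o(1/w).
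\end{equation}

On $\mathcal E$ we have $D=\log(w'/(\rho w))\in[0,h]$. The event $\{X>aw\}$, on which $D=0$, has conditioned probability \eqref{rate}. Moreover,
\[
\expec\big[(1+ND)e^{-mND/2};\,aw/2<X\le aw\big]=o(\bar F(aw)).
\]
Indeed, the integrand is bounded, and for each $\eta>0$ it tends to $0$ uniformly on $X\le(1-\eta)aw$. The remaining range has probability asymptotic to $((1-\eta)^{-\alpha}-1)\bar F(aw)$. With \eqref{ratios} and \eqref{rate}, this proves the first relation in \eqref{moments}. It also shows that $\mathcal E$ contributes $o(1/w)$ to the other three.

Off $\mathcal E$, both $|D|$ and $D^2$ are $O(|X|/w)$. Fix $\eta\in(0,a/2)$ so small that $(1-\eta)^{-2mN}\le w^{m/4}$. We consider four ranges.
\begin{itemize}
\item The range $\eta w<X\le aw/2$ has conditioned probability $o(1/w)$, by \eqref{rate} and the second bound in \eqref{ratios}.
\item The range $\sqrt w<X\le\eta w$ contributes $O(w^{m/4-1}\expec[X;X>\sqrt w])=O(w^{-1-m/4})$, by the first bound in \eqref{ratios}.
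\item The range $X<-\sqrt w$ contributes $o(1/w)$, because $\psi(w')\le\psi(w)$ there.
\item On $|X|\le\sqrt w$ we have $D=-(1+o(1))X/w$ and $\psi(w')/\psi(w)\to1$, both uniformly.
\end{itemize}
This proves \eqref{moments}.

Next, put $\gamma(w)=m^{-1}\log\log w$ and $\Delta=\gamma(w')-\gamma(w)$. Since $w'\ge\rho w$, the mean value theorem gives
\[
\Delta=-\frac{1+o(1)}{mN}\,I(\mathcal E)+O(|D|/N).
\]
So $\hat\expec_w[\Delta]\sim-|\mu|/w$ and $\hat\expec_w[\Delta^2]=o(1/w)$. Given $\eta>0$, we can therefore choose $w_0>\max\{\ell,e/\rho\}$ such that, for $w\ge w_0$,
\begin{equation}\label{drifts}
\hat\expec_w[\Delta]\le-\frac{|\mu|}{2w},\qquad\big|\hat\expec_w[D+\Delta]\big|\le\frac\eta w,\qquad\hat\expec_w[(D+\Delta)^2]\le\frac1w.
\end{equation}
Let $\sigma\le\tau$ be the first time that $W_n<w_0$. Let $D_n$ and $\Delta_n$ be the values of $D$ and $\Delta$ in the step from $W_n$ to $W_{n+1}$. Since $\gamma(W_n)\ge0$ for $n\le\sigma$, the first inequality in \eqref{drifts} gives
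\[
\hat\expec\Big[\sum_{n<\sigma}1/W_n\Big]\le2\gamma(W_0)/|\mu|.
\]
The other two inequalities and the Doob decomposition then yield
\begin{equation}\label{doob}
\hat\expec\Big[\Big|\sum_{n<\sigma}(D_n+\Delta_n)\Big|\Big]\le\frac{2\eta\gamma(W_0)}{|\mu|}+\Big(\frac{2\gamma(W_0)}{|\mu|}\Big)^{1/2}.
\end{equation}
Let $J_\sigma$ count the large losses up to time $\sigma$. We have $W_0=x+\ell$ and $W_\sigma\in[\rho w_0,w_0)$, so the sum in \eqref{doob} telescopes to
\[
hJ_\sigma-\log x-m^{-1}\log\log x+O(1).
\]

It remains to note that $0\le J-J_\sigma\le\tau-\sigma$, and that $\tau-\sigma$ is tight as $x\to\infty$. Indeed, $W_n\ge W_0-X_1-\dots-X_n$, so that for all $w\in[\ell,w_0]$,
\[
\hat\prob_w(\tau>n)\le\frac{\expec[\psi(\ell-X_1-\dots-X_n)]}{\psi(w_0)},
\]
and the right-hand side tends to $0$ by the law of large numbers. Since $\eta$ was arbitrary, Proposition \ref{prop} follows.

\appendix
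\section{Proof of Lemma \ref{lem}}

Write $\lambda=e^{Hs}$, $t=t_s(z)$, $t'=t_{s-1}(z)=e^{-H}t$ and
\[
G=g_s(z)+\lambda^{-1}g_{s-1}(z).
\]
Since $t\le s^3$, we have $z\ge e^{hs/2}$ for large $s$. All estimates below are uniform in such $z$ and in $f\in\mathcal F$, and none involves $y$. Define $\eta\in(0,b)$ by $(1+\eta)^{-m}=\frac78+\frac18e^{-H}$, so that
\begin{equation}\label{eta}
t_s((1+\eta)z)=\tfrac78t+\tfrac18t'.
\end{equation}
We split the first integral on the right of \eqref{G} at $u=\sqrt z$ and $u=\eta z$.

\medskip\noindent\emph{Small and negative jumps.}
For $|u|\le\sqrt z$ and large $s$, we have $|t_s(z+u)-t|\le Cs^3z^{-1/2}\le1$. Hence
\[
|g_s^f(z+u)-g_s^f(z)|\le Cs^3z^{-1/2}g_s(z).
\]
For $u>\sqrt z$ we use $|g_s^f(z-u)|\le g_s(z)$ and $\int_{\sqrt z}^\infty\prob(|X|\ge u)\,du\le Cz^{-(\beta-1)/2}$. Since $\mu=\int_0^\infty(\bar F(u)-F(-u))\,du$ and $z\ge e^{hs/2}$, it follows that
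\begin{equation}\label{small}
\int_0^{\sqrt z}g_s^f(z+u)\bar F(u)\,du-\int_0^\infty g_s^f(z-u)F(-u)\,du=\mu g_s^f(z)+O(s^{-2})\,G.
\end{equation}

\medskip\noindent\emph{Intermediate jumps.}
By \eqref{eta},
\[
g_s((1+\eta)z)=(1+\eta)^pg_s(z)^{7/8}g_{s-1}(z)^{1/8}\le C\lambda^{1/8}G.
\]
Also, $\int_{\sqrt z}^\infty\bar F(u)\,du\le Cz^{-m/2}\le C\lambda^{-1/4}$. As $g_s$ is non-decreasing,
\begin{equation}\label{medium}
\int_{\sqrt z}^{\eta z}|g_s^f(z+u)|\bar F(u)\,du\le C\lambda^{-1/8}G.
\end{equation}

\medskip\noindent\emph{Large jumps.}
For $\eta z\le u\le bz$, substitute $t_s(z+u)=t'+v$. By \eqref{shift} and \eqref{eta}, $v$ runs through $[0,v_0]$ with $v_0=\frac78(e^H-1)t'$, and $|dv|=m\kappa\lambda(z+u)^{-\alpha}du$. Put
\[
q=\frac z{z+u}=\rho\left(1+\frac v{t'}\right)^{1/m},\qquad\Omega(q)=q^{-p}(1-q)^{-\alpha}.
\]
The constants $\kappa$ and $p$ in \eqref{constants} are chosen so that
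\[
c\,\Omega(\rho)=m\kappa|\mu|,\qquad\Omega'(\rho)=0.
\]
The first of these identities gives
\begin{equation}\label{large}
\int_{\eta z}^{bz}g_s^f(z+u)\,cu^{-\alpha}\,du=|\mu|\lambda^{-1}g_{s-1}(z)\int_0^{v_0}e^{-v}f(t'+v)\frac{\Omega(q)}{\Omega(\rho)}\,dv.
\end{equation}
On the range of integration, $v/t'$ is bounded, and $q$ stays in the compact interval $[\rho,1/(1+\eta)]\subset(0,1)$. The second identity therefore gives $\Omega(q)/\Omega(\rho)=1+O((v/t')^2)$. Since also $e^{-v_0}=O(\min\{1,t'^{-2}\})$, the last integral in \eqref{large} equals
\[
Af(t')+O(\min\{1,t'^{-2}\}).
\]
If $t-t'\ge Hs/2$, then $t'^{-2}\le Cs^{-2}$. Otherwise, $\lambda^{-1}g_{s-1}(z)=\lambda^{-1}e^{t-t'}g_s(z)\le\lambda^{-1/2}G$. In both cases, \eqref{large} equals
\begin{equation}\label{large2}
|\mu|\lambda^{-1}g_{s-1}^{Af}(z)+O(s^{-2})\,G.
\end{equation}
Finally, by \eqref{pareto} and by \eqref{large} with $f\equiv1$, replacing $cu^{-\alpha}$ with $\bar F(u)$ changes the left-hand side of \eqref{large} by at most $C\varepsilon(\eta e^{hs/2})\,G$.

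Adding \eqref{small}, \eqref{medium} and \eqref{large2}, we obtain \eqref{key} with
\[
\omega(s)=C\left(s^{-2}+\varepsilon(\eta e^{hs/2})\right),\qquad C\ge1.
\]
This function is non-increasing, and it is integrable by \eqref{pareto}. \qed

\end{document}
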